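# The Price of Personalizing Assortments under General Supply Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When every product has its own large inventory, one index per product suffices to personalize assortments with competitive ratio $1-1/e$. Golrezaei, Nazerzadeh and Rusmevichientong, who proved this, asked what happens under other supply constraints, such as shared resources. We answer by comparing personalization with admission control, where each customer requests one product and the firm only accepts or rejects. Our customers buy at most one product and follow arbitrary substitutable choice models.

For any convex, downward-closed supply constraints, we convert any deterministic $\gamma$-competitive admission policy into an index policy with ratio $1-(1+\gamma/L)^{-L}$ for a system $L$ times as large. We then consider a fixed resource network whose capacities grow, and prove three results. First, the optimal ratio for personalization lies asymptotically between $1-e^{-\gamma}$ and $\gamma$, where $\gamma$ is the optimal ratio for randomized admission control, and the lower bound cannot be improved for any $\gamma$. Second, the ratio $1-1/e$ is attainable on arbitrarily many copies of a network if and only if its feasible revenue vectors form a polymatroid. Third, bid prices that depend only on past sales asymptotically match the best worst-case ratio of any online policy.

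## 1 Introduction

The products that a website shows to a customer rarely come from separate piles of stock. Two itineraries may need a seat on the same flight. A car rented today returns next week, and groceries are delivered in batches and expire. In each case, a sale changes what can be sold later in a way that one inventory count per product does not describe.

Golrezaei et al. (2014) studied the case of separate inventories. Their Inventory-Balancing algorithm discounts each product's revenue according to its remaining stock and offers the assortment with the largest expected discounted revenue. With large inventories it earns a fraction $1-1/e$ of the clairvoyant revenue on every arrival sequence, and no algorithm can guarantee more. They closed by asking whether indices can also handle other supply constraints, naming network revenue management as an example. Later work has treated many such models, mostly with a new algorithm and analysis for each.

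This leads to our question: for a given supply chain, how much of the difficulty comes from the supply chain itself, and how much is added by customer choice?

We measure the first part by *admission control*, the classical problem in which customers make no choices and the firm accepts or rejects their requests. Our main contribution is **a general reduction from personalization to admission control.** The reduction divides the supply chain into layers and runs a copy of the admission policy on each. A product's revenue is discounted according to the first layer that is willing to sell it. We obtain the following results.

**One algorithm for many supply chains:** The algorithm treats the admission policy as a black box and never inspects the constraints. From a deterministic policy with ratio $\gamma$, it obtains $1-(1+\gamma/L)^{-L}$ with $L$ layers (Theorem 1). Inventory-Balancing is the case in which the admission policy is first-come-first-served.

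**The exact price of personalization:** On any fixed network with large capacities, randomized admission policies can be used as well. The optimal ratio for personalization is therefore asymptotically between $1-e^{-\gamma}$ and $\gamma$ (Theorem 2). Customer choice costs at most a factor $1-1/e$, whatever the network and its fares. The bound $1-e^{-\gamma}$ is tight for every $\gamma\in(0,1]$ (Theorem 3).

**Where $1-1/e$ survives:** With large capacities, the guarantee of Golrezaei et al. extends to arbitrarily many copies of a network exactly when its feasible revenue vectors form a polymatroid (Theorem 4).

**Indices lose nothing:** On every fixed network with large capacities, some bid-price policy is asymptotically optimal against the class of all substitutable choice models (Theorem 5). Its prices depend only on the sequence of past sales, so the back end needs no customer data. This is an existence result, and we do not claim that these prices can be computed efficiently.

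### 1.1 Literature Review

Balancing algorithms originate in online matching and advertising (Kalyanasundaram and Pruhs, 2000; Mehta et al., 2007). See Niazadeh and Udwani (2026) for a recent account. The ratio $1-1/e$ has been extended to reusable resources (Goyal et al., 2020) and inventory shocks (Feng et al., 2025). For fractional allocation, it holds under polymatroid constraints (Wang and Wong, 2016; Hathcock et al., 2024) and for all concave objectives with diminishing returns (Patton, 2025). Thus the sufficiency part of Theorem 4 is essentially known, and our contribution there is necessity.

Admission control has been studied for a single leg by Ball and Queyranne (2009), and for networks by Awerbuch et al. (1993) and Buchbinder and Naor (2009). The effect of adding choice is known in particular cases. Ma and Simchi-Levi (2020) found the exact ratio for separate items with several fares. Their hard instances give Theorem 3 when $1/\gamma$ is an integer. Lin et al. (2022) obtained a bound of the form $1-e^{-\gamma}$ for separate inventories with concave revenues, by decomposing into single-inventory problems. For equal fares and two resources per product, the worst-case fractional ratio is $1/2$ without choice (Gamlath et al., 2019) and $(e-1)/(e+1)$ with choice (Borst et al., 2024). Specialized analyses can beat $1-e^{-\gamma}$ on their own models. To our knowledge, no earlier result relates the two problems this tightly for arbitrary networks.

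We build on several known ideas. Passing a request through successive copies of an admission policy is due to Awerbuch et al. (2001), in a setting without choice. Our geometric discounts are the weights that Mehta et al. (2007) put on slices of a budget. Our hard instances remove options in random order, as in Karp et al. (1990). The proof of Theorem 5 uses the quadratic potential familiar from queueing control (Neely, 2010).

Talluri and van Ryzin (1998) showed that bid prices are asymptotically optimal when the demand distribution is known, and Banihashem et al. (2024) showed that posted prices lose nothing in prophet inequalities. Theorem 5 is a counterpart for adversarial arrivals.

**Organization:** Section 2 gives the model. Section 3 presents the algorithm and the matching upper bounds, and Section 4 treats the optimality of indices. Extensions are in Section 5 and proofs in Section 6. Section 7 concludes.

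## 2 Preliminaries and Problem Formulation

A firm sells products $j\in[n]$ with revenues $r_j>0$. One customer arrives in each period $t$, and her type $z_t$ is revealed. If offered $S\subseteq[n]$, she buys $j\in S$ with probability $\phi_j^{z_t}(S)$. She buys at most one product, and $\phi_j^z(S)=0$ for $j\notin S$. The sequence of types is arbitrary and fixed in advance, and the firm does not know it or its length.

**Assumption 1 (Substitutability).** *If $j\in S'\subseteq S$, then $\phi_j^z(S')\ge\phi_j^z(S)$.*

Every choice model satisfying Assumption 1 is a possible type. Size limits and other downward-closed restrictions on assortments can be encoded by giving forbidden assortments zero purchase probabilities. Let $Q^z$ be the convex hull of the vectors $\phi^z(S)$. If $w\ge0$ vanishes outside a set $O$, then replacing $S$ by $S\cap O$ shows that
$$\max_{S\subseteq O}\ w\cdot\phi^z(S)\ \ge\ w\cdot x\qquad\text{for all }x\in Q^z. \tag{1}$$

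A *sales plan* is a finitely supported array $x=(x_{tj})\ge0$, with revenue $r\cdot x=\sum_{t,j}r_jx_{tj}$. A *supply chain* is a nonempty, closed, convex, downward-closed set $\mathcal X$ of sales plans. Realized sales must always lie in $\mathcal X$. Information about $\mathcal X$, such as deliveries, may be revealed over time. The supply chain $L\mathcal X$ is $L$ times as large. By convexity, it contains the sum of any $L$ plans from $\mathcal X$.

Our benchmark extends the linear program of Golrezaei et al. (2014):
$$\mathsf{Primal}=\max\{\,r\cdot x:\ x\in\mathcal X,\ \ x_t\in Q^{z_t}\text{ for every customer }t\,\},$$
where $x$ is zero after the last customer. The expected sales of any policy, even a clairvoyant one, are feasible for this program. A policy is *$\rho$-competitive* if its expected revenue is at least $\rho\,\mathsf{Primal}$ on every sequence.

In *admission control*, each period brings a finite list of requests, each for one unit of one product. Each must be accepted or rejected at once, keeping the accepted plan in $\mathcal X$. If $d$ is the array of request counts, the benchmark is
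$$\mathsf{Opt}(d)=\max\{r\cdot x:\ x\in\mathcal X,\ x\le d\}.$$
An admission policy is *$\gamma$-competitive* if its expected revenue is at least $\gamma\,\mathsf{Opt}(d)$ on every request sequence.

A *network* $\mathcal N=(A,c,r)$ has a nonnegative integer consumption matrix $A$ with nonzero columns $a_j$, and capacities $c>0$. Let $K=\{x\in\mathbb R^n_+:Ax\le c\}$. At *scale* $s$, total sales must lie in $sK$. We write $\rho_s(\mathcal N)$ and $\gamma_s(\mathcal N)$ for the suprema of the ratios of randomized personalization and admission policies at scale $s$. The network $\mathcal N^M$ consists of $M$ copies of $\mathcal N$, each with its own products and resources. Constants in $O(\cdot)$ depend only on the network.

## 3 Layered Inventory-Balancing Algorithms

Each layer of our algorithm is controlled by a gate. A gate may refuse to sell products, but only if it has earned enough to justify the refusals.

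**Definition 1 (Gate).** *A $\gamma$-gate for $\mathcal X$ is an online rule that declares each product open or closed at the start of each period. It may then be assigned one sale of an open product. Whatever sales are assigned, the following hold at the end of every period.*

- *(G1) The assigned sales lie in $\mathcal X$.*
- *(G2) Their revenue is at least $\gamma\,r\cdot x$ for every $x\in\mathcal X$ that has entries at most 1 and is supported on pairs $(t,j)$ declared closed so far.*

Define the discounts
$$\psi_\ell=1-(1+\gamma/L)^{\ell-L-1},\qquad \ell=1,\dots,L+1. \tag{2}$$
They decrease to $\psi_{L+1}=0$.

> **LAYERED INVENTORY-BALANCING**
>
> Maintain $L$ gates. In period $t$:
>
> 1. Let the *level* $\ell_{tj}$ be the first gate at which $j$ is open, or $L+1$ if there is none.
> 2. Among assortments of products with level at most $L$, offer one that maximizes $\sum_j\psi_{\ell_{tj}}r_j\phi_j^{z_t}(S)$.
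> 3. If the customer buys $j$, assign the sale to gate $\ell_{tj}$.

Every deterministic admission policy yields a gate (Lemma 2), which gives our first result.

**Theorem 1 (Reduction).** *Suppose that a supply chain $\mathcal X$ has a deterministic $\gamma$-competitive admission policy. For every integer $L\ge1$, Layered Inventory-Balancing is feasible for $L\mathcal X$ and has competitive ratio at least*
$$1-(1+\gamma/L)^{-L}.$$
*In each period it solves one static assortment problem and evaluates the admission policy $O(Ln^2)$ times.*

**Example: Separate Inventories.** Let $\mathcal X$ hold one unit of each product, and use first-come-first-served, for which $\gamma=1$. A product with $I$ of its $L$ units remaining gets the discount $1-(1+1/L)^{-I}\approx1-e^{-I/L}$. Up to scaling, this is the exponential penalty of Golrezaei et al. (2014).

First-come-first-served is optimal much more widely. Say that $\mathcal X$ has *window constraints* if it consists of the plans that sell at most $C_j(a,t)$ units of each product $j$ during each interval of periods $a,\dots,t$. Here $C_j(a,t)$ is a nonnegative integer or $\infty$, is nondecreasing in $t$, and is known by period $t$. Such constraints describe unannounced deliveries, rentals of fixed length, and limits on the rate of sales.

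**Corollary 1.** *If $\mathcal X$ has window constraints, Layered Inventory-Balancing has ratio at least $1-(1+1/L)^{-L}$ on $L\mathcal X$.*

On networks, the admission policy may be randomized, and we can compare the two problems on the same system.

**Theorem 2 (Price of Personalization).** *Fix a network. From any randomized $\gamma$-competitive admission policy at scale $s$, one obtains gates with which Layered Inventory-Balancing has ratio at least $1-e^{-\gamma}-O(s^{-1/2})$ at scale $s$. Moreover,*
$$1-e^{-\gamma_s}-O(s^{-1/2})\ \le\ \rho_s\ \le\ \gamma_s .$$

Since $1-e^{-\gamma}\ge(1-1/e)\gamma$, an optimal admission policy gives a personalization policy that is asymptotically within a factor $1-1/e$ of the best one for that network.

### 3.1 The Tight Upper Bound on the Competitive Ratio

Let $P=\{(r_1x_1,\dots,r_nx_n):x\in K\}$ be the set of feasible revenue vectors, and let $h(p)=\max_{v\in P}p\cdot v$. For $p\in\mathbb R^n_+$, $\Gamma\in(0,1)$ and $u>0$, define
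$$q_j(u)=\big(\min\{p_j/u,\,1\}-(1-\Gamma)\big)^+ .$$
Direct integration gives
$$\int_0^\infty q_j(u)\,du=p_j\ln\frac1{1-\Gamma}. \tag{3}$$
The following test applies to any network.

**Lemma 1 (Upper Bound).** *If $\int_0^\infty h(q(u))\,du>h(p)$, then $\limsup_{s\to\infty}\rho_s(\mathcal N^M)<\Gamma$ for some $M$.*

It shows that no reduction can improve on the function $1-e^{-\gamma}$.

**Theorem 3 (Tightness).** *For every $\gamma\in(0,1]$ and $\varepsilon>0$, there is a network with $\liminf_s\gamma_s\ge\gamma$ and $\limsup_s\rho_s<1-e^{-\gamma}+\varepsilon$.*

### 3.2 Networks with Ratio $1-1/e$

A *polymatroid* is a set $\{v\ge0:\sum_{j\in S}v_j\le f(S)\text{ for all }S\}$, where $f$ is nondecreasing and submodular and $f(\emptyset)=0$. As in the upper bound of Golrezaei et al., we let the number of products grow, here by taking copies of the network.

**Theorem 4 (Characterization).** *For every network $\mathcal N$,*
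$$\inf_M\ \limsup_{s\to\infty}\ \rho_s(\mathcal N^M)\ \le\ 1-1/e,$$
*with equality if and only if $P$ is a polymatroid. In that case, Layered Inventory-Balancing built from first-come-first-served has ratio at least $1-1/e-o(1)$ on each $\mathcal N^M$ as $s\to\infty$.*

For instance, equally priced products with nested capacity limits keep the ratio $1-1/e$. Two flights that sell both local tickets and a connecting ticket do not, even if the connecting fare is the sum of the local fares.

## 4 Optimality of Index Policies

A general policy can randomize, and it can remember the choice models of all past customers, including those who bought nothing. An index driven by sales can do neither. With large capacities, these abilities have no worst-case value.

A *sales-driven bid-price policy* maintains resource prices $y\ge0$ and a set of open products. Both are deterministic functions of the sequence of products sold so far. It offers an assortment of open products that maximizes $\sum_j(r_j-a_j\cdot y)\phi_j^{z_t}(S)$.

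**Theorem 5 (Bid Prices Are Optimal).** *For every network and all sufficiently large $s$, some sales-driven bid-price policy has competitive ratio at least $\rho_s-O(s^{-1/3})$ at scale $s$.*

The idea is that a sale made at posted prices bounds, in expectation, the margin available from any other assortment. From the sales alone, we construct fictitious customers who offer the benchmark nearly as much as the real ones. We simulate a near-optimal policy on those customers and adjust the prices to track its use of resources.

## 5 Extensions

### 5.1 Approximate and Learned Assortments

Step 2 may be solved only approximately, or the choice models may have to be learned, as in Cheung et al. (2022). Let $w^t_j=\psi_{\ell_{tj}}r_j$. Suppose that the offered assortments $S^t$ contain only products of level at most $L$, and that for some $\alpha\in(0,1]$ and $\Delta\ge0$,
$$\mathbb E\sum_tw^t\cdot\phi^{z_t}(S^t)\ \ge\ \alpha\,\mathbb E\sum_t\max_S\ w^t\cdot\phi^{z_t}(S)-\Delta. \tag{4}$$

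**Proposition 1.** *Use $L$ $\gamma$-gates for $\mathcal X$, and replace $\gamma$ by $\gamma/\alpha$ in (2). Under (4), the algorithm is feasible for $L\mathcal X$ and its expected revenue is at least*
$$\alpha\Big(1-\big(1+\tfrac{\gamma}{\alpha L}\big)^{-L}\Big)\mathsf{Primal}-\Delta .$$

### 5.2 Divisible Sales

In the fluid version of the problem, the firm picks $x_t\in Q^{z_t}$ and sells exactly that vector. Likewise, admission requests have arbitrary sizes and may be accepted in part. The reduction then needs no enlargement of the supply chain.

**Proposition 2.** *Suppose that a supply chain has a deterministic $\gamma$-competitive fluid admission policy. For every $\varepsilon>0$, some fluid personalization policy earns at least $(1-e^{-\gamma}-\varepsilon)\,\mathsf{Primal}-\varepsilon$ on the same supply chain.*

For example, take $c$ rental units with random durations $\tau\ge1$. Fluid cumulative sales must satisfy $G_t\le c+\sum_k\Pr(\tau=k)\,G_{t-k}$. The right side is nondecreasing in past cumulative sales, so the induction used for Corollary 1 gives $\gamma=1$. This recovers the fluid form of the $1-1/e$ theorem of Goyal et al. (2020).

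## 6 Analysis

### 6.1 Proofs of Proposition 1, Theorem 1 and Corollary 1

**Proof of Proposition 1.** Feasibility follows from (G1) and convexity. Let $x^*\in L\mathcal X$ attain $\mathsf{Primal}$, and let $R_k$ be the revenue assigned to gate $k$.

A sale of $j$ that is assigned to gate $k$ has index $\psi_kr_j$. Hence, by (4),
$$\mathbb E\sum_k\psi_kR_k\ \ge\ \alpha\,\mathbb E\sum_{t,j}\psi_{\ell_{tj}}r_jx^*_{tj}-\Delta. \tag{5}$$

If $\ell_{tj}>k$, then gate $k$ declared $(t,j)$ closed. The restriction of $x^*/L$ to these pairs lies in $\mathcal X$ and has entries at most 1. By (G2), on every sample path,
$$R_k\ \ge\ \frac\gamma L\sum_{(t,j):\,\ell_{tj}>k}r_jx^*_{tj}. \tag{6}$$

Multiply (6) by $1-\psi_k\ge0$, sum over $k$, take expectations and add (5):
$$\mathbb E\sum_kR_k\ \ge\ \mathbb E\sum_{t,j}r_jx^*_{tj}\Big[\alpha\psi_{\ell_{tj}}+\frac\gamma L\sum_{k<\ell_{tj}}(1-\psi_k)\Big]-\Delta .$$
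Put $\theta=1+\gamma/(\alpha L)$. For every level $\ell$, the bracket equals
$$\alpha\Big[1-\theta^{\ell-L-1}+(\theta-1)\sum_{k=1}^{\ell-1}\theta^{k-L-1}\Big]=\alpha(1-\theta^{-L}).\qquad\square$$

**Lemma 2.** *A deterministic $\gamma$-competitive admission policy for $\mathcal X$ yields a $\gamma$-gate for $\mathcal X$.*

**Proof.** The gate simulates the policy. At the start of a period, no product is closed. While some product not yet closed would be rejected if it were the next request, the gate submits that request and declares the product closed. This takes $O(n^2)$ evaluations. The remaining products are open, and each would be accepted as the next request. If a sale is assigned, the gate submits it.

The accepted requests are exactly the assigned sales, which gives (G1). Every closed pair has been requested, so any $x$ as in (G2) satisfies $x\le d$ and $r\cdot x\le\mathsf{Opt}(d)$. A deterministic policy meets its guarantee on every request sequence, including the one generated here. This gives (G2). $\square$

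**Proof of Theorem 1.** By (1), Step 2 satisfies (4) with $\alpha=1$ and $\Delta=0$. Combine Lemma 2 and Proposition 1. $\square$

**Proof of Corollary 1.** Fix a product. Accept a request whenever all windows ending in the current period allow it. Later windows are then respected, because $C(a,t)$ is nondecreasing in $t$. Cumulative acceptances satisfy
$$F_t=\min\Big\{F_{t-1}+d_t,\ \min_{a\le t}\big(F_{a-1}+C(a,t)\big)\Big\}.$$
The cumulative sales $G_t$ of any feasible plan $x\le d$ satisfy the same relation with "$\le$". By induction, $G_t\le F_t$ for all $t$. So $\gamma=1$, and Theorem 1 applies. $\square$

### 6.2 Proof of Theorem 2

A request for $j$ is a customer who buys $j$ whenever it is offered and buys nothing else. On sequences of such customers the two problems and their benchmarks coincide. Hence $\rho_s\le\gamma_s$.

For the lower bound, take a randomized $\gamma$-competitive admission policy at scale $s$. Let $U$ be its vector of expected total acceptances, which is a deterministic function of the request sequence. We have $U\in sK$ and $r\cdot U\ge\gamma\,\mathsf{Opt}(d)$. One more request for $j$ raises $U_j$ by an amount in $[0,1]$ and changes no other coordinate. Let $D=\lceil s\max_ic_i\rceil$, which bounds every coordinate of every point in $sK$.

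We build a gate for scale $s/L$. It keeps a simulated request sequence and the vector $X$ of its assigned sales. Product $j$ is open if $U_j\ge L(X_j+1)$. Before each period, the gate submits requests for each $j$ until $j$ is open or has been requested $D$ times in total. At all times,
$$LX_j\ \le\ U_j\ \le\ L(X_j+2).$$
The left inequality gives $X\in(s/L)K$, which is (G1).

If no product has been declared closed, (G2) is trivial. Otherwise, every product that has been closed has $D$ requests. It follows that $\mathsf{Opt}(d)\ge L\,r\cdot x$ for every $x$ as in (G2). It also follows that $\mathsf{Opt}(d)\ge s\nu$, where $\nu=\min_j\max_{x\in K}r_jx_j>0$. Therefore
$$r\cdot X\ \ge\ \frac{\gamma\,\mathsf{Opt}(d)}L-2\sum_jr_j\ \ge\ \Big(\gamma-\frac{2L\sum_jr_j}{s\nu}\Big)\frac{\mathsf{Opt}(d)}L .$$
We have a $\gamma'$-gate with $\gamma'=(\gamma-O(L/s))^+$. Apply Proposition 1 with $\alpha=1$, $\Delta=0$ and $L=\lceil\sqrt s\rceil$. Since $(1+\gamma'/L)^{-L}\le e^{-\gamma'}+1/L$, the ratio is at least $1-e^{-\gamma}-O(s^{-1/2})$. $\square$

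### 6.3 Proof of Lemma 1

The function $u\mapsto h(q(u))$ is bounded and nonincreasing, and it vanishes for large $u$. Its Riemann sums therefore converge, and we can fix $\delta>0$ and $M$ such that
$$\beta:=\sum_{k=1}^Mh(q(k\delta))-\frac{h(p)}\delta>0 .$$
Choose $v^k\in P$ attaining $h(q(k\delta))$, with $v^k_j=0$ whenever $q_j(k\delta)=0$. Let $n_{kj}=\lfloor sv^k_j/r_j\rfloor$.

Customers arrive in phases $k=M,M-1,\dots,1$. All $M$ copies start active, and a uniformly random active copy retires after each phase. Thus $k$ copies are active in phase $k$. In that phase, for each $j$, there are $n_{kj}$ customers who want product $j$ from any active copy. Each picks uniformly among the offered products she wants, if there are any. These types satisfy Assumption 1.

A clairvoyant firm serves each phase from the copy that is about to retire. So on every realization,
$$\mathsf{Primal}\ge W:=\sum_{k,j}r_jn_{kj}.$$

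Now consider any online policy. Bound the revenue from a sale of $j$ in phase $k$ by
$$r_j\ \le\ \frac{r_jp_j}{k\delta}+r_j\Big(1-\frac{p_j}{k\delta}\Big)^+. \tag{7}$$
Given the history through the sales of phase $k$, each active copy has probability $1/k$ of being the last to retire. Hence the expected sum of the first terms in (7) equals $1/\delta$ times the expected sum of $r_jp_j$ over all sales from the last copy. That copy's sales lie in $sK$, so this quantity is at most $s\,h(p)/\delta$.

If $n_{kj}>0$, then $q_j(k\delta)>0$, and the second term in (7) equals $r_j(\Gamma-q_j(k\delta))$. The expected revenue is thus at most
$$\frac{s\,h(p)}\delta+\Gamma W-\sum_{k,j}r_jn_{kj}q_j(k\delta)\ \le\ \Gamma W-\beta s+M\sum_jr_j .$$
Some fixed arrival sequence gives no more than this average. Since $W$ is of order $s$, the ratio stays below $\Gamma$ by a positive constant for all large $s$. $\square$

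### 6.4 Proof of Theorem 3

Let $n=\lceil1/\gamma\rceil$ and $\kappa=1/(\gamma n)$, so that $1/n\le\kappa\le1$. Each of $n$ products uses one unit of a shared resource of capacity 1 and one unit of a private resource of capacity $\kappa$. Product $j$ has revenue $r_j=B^j$, where $B$ is large.

Accepting the first $\lfloor s/n\rfloor$ requests for each product is feasible. No plan sells more than $s\kappa$ units of a product, so this policy has ratio at least $\lfloor s/n\rfloor/(s\kappa)$, which tends to $\gamma$. The same holds on any number of copies.

Fix $\Gamma<1$ with $1-e^{-\gamma}<\Gamma<1-e^{-\gamma}+\varepsilon$. Take $p_j=1/r_j$, so that $h(p)\le1$. Selling only product $j$ shows that $h(q(u))\ge\kappa r_jq_j(u)$. We use this bound on the interval $(p_j/\sqrt B,\ p_j\sqrt B)$, and these intervals are disjoint. If $\sqrt B\ge1/(1-\Gamma)$, then $q_j$ vanishes to the right of its interval and equals $\Gamma$ to the left. By (3),
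$$\int_0^\infty h(q(u))\,du\ \ge\ \frac1\gamma\Big(\ln\frac1{1-\Gamma}-\frac\Gamma{\sqrt B}\Big).$$
For large $B$ this exceeds 1. Lemma 1 then gives the required network $\mathcal N^M$. $\square$

### 6.5 Proof of Theorem 4

We use two facts about a polymatroid with rank function $f$ (Edmonds, 1970).

1. For any $d\ge0$, all maximal points of the polymatroid below $d$ have the same coordinate sum.
2. Every point is dominated by a convex combination of *greedy vectors*. The greedy vector of an ordering is the vector whose sum over each prefix $S$ equals $f(S)$.

**The upper bound.** Let $p\ne0$, and let $v^*\in P$ attain $h(p)>0$. By (3),
$$\int_0^\infty h(q(u))\,du\ \ge\ \int_0^\infty q(u)\cdot v^*\,du\ =\ h(p)\ln\frac1{1-\Gamma}. \tag{8}$$
So Lemma 1 applies to every $\Gamma\in(1-1/e,\,1)$.

**Sufficiency.** Let $P$ be a polymatroid. Let $d$ be the vector of total requests, and let $X$ be the sales of first-come-first-served. Extend $X$ to a maximal point $X'$ of $\{x\in sK:x\le d\}$. By the first fact, $r\cdot X'=\mathsf{Opt}(d)$.

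If $j$ was never rejected, then $X'_j=X_j$. If it was rejected, then $X+e_j\notin sK$, where $e_j$ is the $j$th unit vector, and so $X'_j<X_j+1$. The loss is therefore at most $\sum_jr_j$. A loss occurs only when some resource is nearly exhausted, in which case $r\cdot X$ is of order $s$. Thus first-come-first-served has ratio $1-O(1/s)$ on $\mathcal N$, and hence on $\mathcal N^M$. Theorem 2 completes this direction.

**Necessity.** Suppose that equality holds in the theorem, and set $\Gamma=1-1/e$. Fix any ordering of the products, relabel them $1,\dots,n$, and take $p_j=3^{-j}$. The hypothesis of Lemma 1 must fail, so (8) holds with equality. Both integrands are continuous, and hence $v^*$ maximizes $q(u)\cdot v$ over $P$ for every $u>0$.

At $u=3^{-k}$ we have $q_j(u)=\Gamma$ for $j\le k$. For $j>k$ we have $q_j(u)=0$, because $1/3<1/e$. So $v^*$ maximizes the sum over every prefix at once. In other words, if $f(S)=\max_{v\in P}\sum_{j\in S}v_j$, then $P$ contains the greedy vector of $f$ for every ordering.

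Take distinct $i,j\notin S$ and an ordering that begins with $S$, then $i$, then $j$. Summing its greedy vector over $S\cup\{j\}$ gives
$$f(S)+f(S\cup\{i,j\})-f(S\cup\{i\})\ \le\ f(S\cup\{j\}).$$
Thus $f$ is submodular, and it is clearly nondecreasing. By the definition of $f$, its polymatroid contains $P$. Since $P$ is convex and downward closed, the second fact gives the reverse inclusion. $\square$

### 6.6 Proof of Theorem 5

Let $\Pi$ be any $\rho$-competitive policy at scale $s$. It suffices to construct a sales-driven bid-price policy with ratio $(1-O(\varepsilon))\rho$, where $\varepsilon=s^{-1/3}$. Let $D$ be as in Section 6.2, let $a_{\max}$ be the largest entry of $A$, and put
$$\eta=\varepsilon^2,\qquad b=\Big\lceil\frac{r_{\max}}{\varepsilon r_{\min}}\Big\rceil,\qquad\sigma=1-\frac{r_{\max}/\eta+a_{\max}}{s\,c_{\min}}=1-O(\varepsilon).$$

**The policy.** We maintain a list of fictitious customers. Let $V$ be $\sigma$ times the expected total sales of $\Pi$ on this list. Then $V\in\sigma sK$, and $V$ is a deterministic function of the list. Since $\Pi$ is online, appending a customer of type $z$ adds a vector in $\sigma Q^z$ to $V$. Let $X$ be the real total sales, and set
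$$y=\eta\,\big(A(X-V)\big)^+,\qquad w_j=r_j-a_j\cdot y .$$
Product $j$ is open if $w_j>\varepsilon r_j$, and closed otherwise. There are two kinds of update, and $y$ is recomputed after each.

- *Probe.* Before a real customer is served, while some closed product $j$ has had fewer than $D$ probes, append a customer who buys $j$ whenever it is offered and buys nothing else.
- *Sale.* When a real customer buys $J$, add $e_J$ to $X$ and append $b$ customers. Each buys an open product $j$ with probability $w_J/(bw_j)\le1$ if offered $j$ alone, and otherwise buys nothing. Here $w$ and the open set are those in force at the sale.

The expected sales vectors attainable from the $b$ customers of a sale are exactly
$$\{v\ge0:\ v\text{ is supported on open products and }w\cdot v\le w_J\}. \tag{9}$$
The list, and hence the prices, depend only on the sequence of real sales.

**Feasibility.** If an open product uses resource $i$, then $y_i<r_{\max}$. So
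$$(AX)_i<\sigma sc_i+r_{\max}/\eta\le sc_i-a_{\max},$$
and the product can be sold.

**Real revenue tracks simulated revenue.** Consider an update that adds $v$ to $V$ and changes $X-V$ by $g$. Evaluate $y$ and $w$ just before it. For a probe, $g=-v$ is supported on a closed product, so $w\cdot g\ge-\varepsilon\,r\cdot v$. For a sale, $g=e_J-v$, and (9) gives $w\cdot g\ge0$.

The potential $\frac\eta2\|(A(X-V))^+\|_2^2$ starts at zero and stays nonnegative. It increases by at most $y\cdot Ag+\frac\eta2\|Ag\|_2^2$ in each update. Summing $r\cdot g=w\cdot g+y\cdot Ag$ over all updates therefore gives
$$r\cdot X-r\cdot V\ \ge\ -\varepsilon\,r\cdot V-\frac\eta2\sum\|Ag\|_2^2 .$$
Each update has $\|g\|_1\le b+1$, and $\sum\|g\|_1\le(r\cdot X+r\cdot V)/r_{\min}$. Since $\eta b=O(\varepsilon)$, on every sample path
$$r\cdot X\ \ge\ (1-O(\varepsilon))\,r\cdot V\ \ge\ (1-O(\varepsilon))\,\rho\,\mathsf{Primal}', \tag{10}$$
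where $\mathsf{Primal}'$ is the benchmark for the final fictitious list. The second inequality is the guarantee of $\Pi$ on that list.

**The fictitious benchmark is large.** Let $x^*$ attain the real benchmark, and put $\bar x_j=\sum_tx^*_{tj}$. In period $t$, let $m_t=w_J$ if $J$ is sold and $m_t=0$ if nothing is sold. Let $\mu_t$ be the expectation of $m_t$ given the past. By (1),
$$\sum_{j\text{ open}}w_jx^*_{tj}\le\mu_t. \tag{11}$$
Define $\xi_{tj}=x^*_{tj}$ if $j$ is closed, and $\xi_{tj}=x^*_{tj}m_t/\mu_t$ if $j$ is open. When $j$ is open and $\mu_t=0$, (11) forces $x^*_{tj}=0$, and we set $\xi_{tj}=0$. Let $Z_j=\sum_t\xi_{tj}$.

Ignoring capacities, the fictitious customers can generate the sales vector $Z$. Indeed, the open part of $\xi_t$ is zero if no sale occurs, and otherwise lies in the set (9), by (11). Any product $j$ that is closed to a real customer has $D\ge\bar x_j$ probes, which cover its closed parts. The fictitious customers can also generate any smaller nonnegative vector.

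Given the past, $\xi_{tj}$ has mean $x^*_{tj}$, and by (11) it lies in $[0,b]$. Hence $\mathbb EZ_j=\bar x_j$. Martingale differences are uncorrelated, so $\operatorname{Var}Z_j\le b\bar x_j$. Let $Z'_j=\min\{Z_j,\ \bar x_j+\varepsilon s\}$. The inequality $(a-u)^+\le a^2/(4u)$ for $u>0$ gives
$$\mathbb EZ'_j\ \ge\ \bar x_j-\frac{b\bar x_j}{4\varepsilon s}=(1-O(\varepsilon))\,\bar x_j .$$
Since $\bar x\in sK$, we always have $Z'\in(1+O(\varepsilon))sK$. Scaling $Z'$ down by this factor gives a feasible solution for the fictitious benchmark. Therefore $\mathbb E\,\mathsf{Primal}'\ge(1-O(\varepsilon))\,\mathsf{Primal}$, and (10) completes the proof. $\square$

### 6.7 Proof of Proposition 2

Run $L$ copies of the admission policy, and let each layer own $1/L$ of what its copy accepts. By convexity, the total owned plan is feasible.

Serve customer $t$ in $N_t$ equal slices. Before each slice, each layer submits requests of size $1/N_t$ for each product $j$. It stops when it owns at least $1/N_t$ unused units of $(t,j)$, in which case $j$ is open. Failing that, it stops when its requests for $(t,j)$ total 1, and $j$ is closed. Serve the slice by the three steps of the algorithm.

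Levels do not decrease within a period, so (5) holds with $\alpha=1$ and $\Delta=0$ for the levels at the last slice. Each layer leaves at most $2/N_t$ units of $(t,j)$ unused, so (6) holds up to an additive error of $2\sum_{t,j}r_j/N_t$. The calculation in Section 6.1 gives revenue at least
$$\big(1-(1+\gamma/L)^{-L}\big)\mathsf{Primal}-2L\sum_{t,j}r_j/N_t .$$
Take $L\ge1/\varepsilon$ and $N_t\ge2^{t+1}L\sum_jr_j/\varepsilon$. $\square$

## 7 Conclusion and Future Work

The constant $1-1/e$ of Golrezaei et al. (2014) has a meaning beyond separate inventories. On any network with large capacities, it bounds the factor that is lost to customer choice. A firm with a good booking policy can turn it into a personalization policy, and one index per product is all that needs to pass from the back end to the front end.

Several questions remain. Our network results are asymptotic, and they do not determine the optimal ratio with only a few units of each resource. Theorem 5 does not give an efficient way to compute optimal prices. Its prices also depend on the order of past sales, and we do not know whether the remaining inventories alone would suffice.
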